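# A Short Proof of the Variance and Bias of Optimal Derivative Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai, Tong and Genton (2016) stated the variance and bias of the minimum-variance difference-based estimator of a $p$th-order derivative with bias-reduction level $q$, under the equidistant design. We give a short and self-contained proof of their theorem. The window is split into interlaced groups of $q$ points, and the Lagrange differentiation formulas of the groups are averaged. Comparison with this average yields all the orders in the theorem, with an explicit constant and for every position in the window. No limiting moment matrix, eigenvalue bound or orthogonal polynomial is needed. The bias expansion is proved at each fixed point when the $q$th derivative is finite, and uniformly when it is continuous. An example shows that the uniform version can fail without continuity.

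**Keywords:** Difference sequence, Lagrange interpolation, Minimum variance, Nonparametric derivative estimation, Taylor expansion

## 1. Introduction

Suppose that we observe

$$Y_i=m(x_i)+\varepsilon_i,\qquad x_i=i/n,\qquad 1\le i\le n, \tag{1}$$

where $m$ is an unknown function on $[0,1]$ and the errors are independent and identically distributed, with mean zero and finite variance $\sigma^2$. A derivative of $m$ can be estimated directly by combining neighboring responses. Charnigo et al. (2011), De Brabanter et al. (2013) and Wang and Lin (2015) built such estimators from symmetric differences. Dai et al. (2016) allowed any linear combination of $r+1$ consecutive responses, and chose the one of least variance among those that return the $p$th derivative of every polynomial of degree below $q$. The result coincides with the least squares filter of Savitzky and Golay (1964); see Candan and Inan (2014) for the minimum-norm description of that filter.

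The main result of Dai et al. (2016) is their Theorem 2, which contains their Theorem 1 as the case $p=1$. It expresses the variance and the leading bias through the inverse of a moment matrix. It also states that the variance is $O(n^{2p}/r^{2p+1})$ and that the remaining bias is $o(r^{q-p}/n^{q-p})$. Their appendices derive the closed forms by Lagrange multipliers, but assert the orders without estimating the inverse matrix. That estimate is the main difficulty.

The existing ways to supply it fall into two classes. The first, which is the simplest complete route known to us, comes from local polynomial regression; see Tsybakov (2009, Section 1.6) for $p=0$. One rescales the moment matrix, approximates it by a matrix of integrals, and proves the latter positive definite. One then bounds its smallest eigenvalue uniformly over the position in the window and transfers the bound back to finite samples. Jadbabaie et al. (2020) made this argument quantitative at interior points of a multivariate grid. The second class expands the filter in discrete orthogonal polynomials and relies on their explicit formulas; see the survey of Diekema and Koornwinder (2012).

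In this paper, we avoid both. A variance minimizer is no worse than any competitor, so it is enough to write down one good competitor. Ours is an average of interpolation formulas on disjoint groups of points, and its weights are bounded by the product rule. The whole proof uses the Pythagorean theorem, Lagrange interpolation, the Cauchy–Schwarz inequality and Taylor's theorem. It involves no limit until the Taylor remainder is sent to zero.

The ingredients have precedents. For $(p,q)=(1,2)$, the competitor is the two-group slope estimator of Wald (1940). Nemirovski (2000, Section 1.3) used minimum-norm polynomial-reproducing weights, together with the passage from an $\ell_2$ bound to an $\ell_1$ bound. Davydov and Schaback (2018) reduced the error of a minimal differentiation formula to its minimal norm, and noted that this norm can be bounded through one interpolation subset. In our setting, one subset gives a variance bound that is too large by a factor of order $r$. The device closest to ours is that of Batenkov et al. (2020, Section 4.3), who split a Fourier matrix into interleaved square Vandermonde blocks to bound its smallest singular value. Our contribution is the short proof obtained by applying such a splitting directly to the weights.

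Section 2 sets up the problem and shows the idea for the first derivative. Section 3 states the general results and makes precise the sense in which the bias remainder is small. Section 4 concludes, and the appendices contain the proofs.

## 2. First-order derivative estimation

We first introduce notation for a derivative of any order, and then work out the simplest case.

### 2.1 Framework

Fix integers $1\le p<q$. Let $r\ge q-1$, $1\le i\le n-r$ and $0\le l\le r$. The window is $x_i,\ldots,x_{i+r}$, and we write

$$x=x_{i+l},\qquad h=r/n$$

for the estimated point and the width of the window. Call a sequence $(d_0,\ldots,d_r)$ *admissible* if

$$\sum_{k=0}^r d_kP(x_{i+k})=P^{(p)}(x)\quad\text{for all polynomials }P\text{ of degree below }q. \tag{2}$$

Put $C_{j,l}=\sum_{k=0}^r d_k(k-l)^j/(n^jj!)$, with $0^0=1$. Taking $P(t)=(t-x)^j/j!$ shows that (2) is equivalent to

$$C_{p,l}=1\quad\text{and}\quad C_{j,l}=0\ \text{ for } 0\le j<q,\ j\ne p,$$

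which is the constraint of Dai et al. (2016). Their estimator is

$$\hat m_q^{(p)}(x)=\sum_{k=0}^r d_kY_{i+k},$$

where $(d_k)$ is the admissible sequence that minimizes the variance $\sigma^2\sum_k d_k^2$. We call it the *optimal sequence*.

As in their paper, let $I_j^{(l)}=\sum_{k=0}^r(k-l)^j$. Let $U^{(l)}$ be the $q\times q$ matrix with $(a,b)$ entry $I^{(l)}_{a+b-2}$, and let $V^{(l)}$ be its inverse, whose existence is checked in Appendix A.

### 2.2 A comparison estimator

Let $(p,q)=(1,2)$ and $s=\lfloor (r+1)/2\rfloor$. Each of the difference quotients

$$\frac{Y_{i+a+s}-Y_{i+a}}{s/n},\qquad a=0,\ldots,s-1,$$

has admissible weights and variance $2\sigma^2n^2/s^2$. No two of them share a response. Their average therefore has admissible weights and variance $2\sigma^2n^2/s^3$. Hence the optimal variance is $O(n^2/r^3)$, whatever the value of $l$.

The wide spacing within a pair gives the factor $r^{-2}$, and averaging over disjoint pairs gives the factor $r^{-1}$. For general $(p,q)$, we replace pairs by groups of $q$ points.

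## 3. Higher-order derivative estimation

The results of this section hold for all $p,q,r,i,l$ as in Section 2.1, including $p=1$. Throughout,

$$A=q^p(2q)^q.$$

### 3.1 Theoretical results

We begin with the closed forms. They are due to Dai et al. (2016), and we reprove them by the usual projection argument.

**Proposition 1** *Under the equidistant design, the optimal sequence is unique and is given by*

$$d_k=p!\,n^p\sum_{j=0}^{q-1}V^{(l)}_{(j+1,p+1)}(k-l)^j,\qquad k=0,\ldots,r.$$

*For this sequence,*

$$\sum_{k=0}^r d_k^2=(p!)^2n^{2p}V^{(l)}_{(p+1,p+1)},\qquad 
C_{q,l}=\frac{p!}{q!\,n^{q-p}}\sum_{j=0}^{q-1}V^{(l)}_{(j+1,p+1)}I^{(l)}_{j+q}. \tag{3}$$

The proof is in Appendix A.

The next result is the key step. Its proof uses only the minimality of the sequence.

**Proposition 2** *Under the equidistant design, the optimal sequence satisfies*

$$\sum_{k=0}^r d_k^2\le\frac{A^2}{(r+1)h^{2p}}\qquad\text{and}\qquad\sum_{k=0}^r|d_k|\le\frac{A}{h^p}. \tag{4}$$

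The proof is in Appendix B.

For a function $m$ with a finite $q$th derivative on $[0,1]$, one-sided at the endpoints, define

$$R_x(t)=m(t)-\sum_{j=0}^q\frac{m^{(j)}(x)}{j!}(t-x)^j,\qquad 
\rho(x,h)=h^{-q}\sup_{t\in[0,1],\,|t-x|\le h}|R_x(t)|.$$

We can now state Theorem 2 of Dai et al. (2016), with explicit bounds.

**Theorem 1** *In model (1), let $m$ have a finite $q$th derivative on $[0,1]$. For all $r\ge q-1$, $1\le i\le n-r$ and $0\le l\le r$,*

$$\operatorname{var}[\hat m_q^{(p)}(x_{i+l})]=(p!)^2n^{2p}V^{(l)}_{(p+1,p+1)}\sigma^2\le A^2\sigma^2\frac{n^{2p}}{r^{2p+1}},$$

$$\operatorname{bias}[\hat m_q^{(p)}(x_{i+l})]=\frac{p!}{q!\,n^{q-p}}\sum_{j=0}^{q-1}V^{(l)}_{(j+1,p+1)}I^{(l)}_{j+q}\,m^{(q)}(x_{i+l})+\Delta.$$

*The coefficient of $m^{(q)}(x_{i+l})$ is at most $Ah^{q-p}/q!$ in absolute value, and $|\Delta|\le Ah^{q-p}\rho(x_{i+l},h)$. If $r=o(n)$, then*

$$\Delta=o\!\left(\frac{r^{q-p}}{n^{q-p}}\right)$$

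*at each fixed estimated point $x=x_{i+l}$, uniformly over the windows containing it. If $m^{(q)}$ is also continuous, this holds uniformly in $i$ and $l$.*

The proof is in Appendix C.

Balancing the two errors gives the rate of Stone (1980), up to and including the boundary.

**Corollary 1** *In model (1), let $m$ have a bounded $q$th derivative on $[0,1]$, and take $r=\lfloor n^{2q/(2q+1)}\rfloor$. Then the mean squared error of $\hat m_q^{(p)}(x_{i+l})$ is $O(n^{-2(q-p)/(2q+1)})$, uniformly in $i$ and $l$.*

The proof is also in Appendix C.

### 3.2 Behavior of the remainder at moving points

Dai et al. (2016) assume only that $m^{(q)}$ is finite, and do not say whether the estimated point may move with $n$. Theorem 1 proves their expansion under that assumption when the point is fixed, the limit being taken along those $n$ for which it is a design point. The following result, which the proof of Theorem 1 does not use, concerns moving points. Part (a) gives an expansion at any point of $[0,1]$, on the grid or not. Part (b) shows that the continuity assumption in the last sentence of Theorem 1 cannot be dropped.

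**Proposition 3** *In model (1), let $r\ge q-1$ and $r=o(n)$.*

*(a) Let $m$ have a finite $q$th derivative on $[0,1]$, and fix $z\in[0,1]$. If $|x_{i+l}-z|=O(h)$, then*

$$\operatorname{bias}[\hat m_q^{(p)}(x_{i+l})]=C_{q,l}\,m^{(q)}(z)+o(h^{q-p}).$$

*(b) Let $(p,q)=(1,2)$, $i=1$ and $l=0$. The function $m(t)=t^4\cos(2\pi/t)$, with $m(0)=0$, has a bounded second derivative on $[0,1]$, but $\Delta/h\to2\pi^2$.*

The proof is in Appendix D.

## 4. Conclusion

We proved the variance and bias theorem of Dai et al. (2016) by comparing the optimal estimator with an average of interlaced interpolation formulas. One bound on the weights controls the variance, the leading bias and the remainder, at interior and boundary points alike. We made no attempt to optimize the constant $A$.

The comparison also applies to unequally spaced designs. Put $h=x_{i+r}-x_i$, and suppose that every gap in the window is at least $\gamma h/r$ for some $0<\gamma\le1$. The denominators in Appendix B are then at least $\gamma h/(2q)$ in absolute value. The same argument shows that the minimum-variance sequence satisfying (2) obeys (4), with $A\gamma^{1-q}$ in place of $A$.

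## Appendix A. Proof of Proposition 1

Let $X$ be the $(r+1)\times q$ matrix with entries $(k-l)^j$, for $0\le k\le r$ and $0\le j<q$. A nonzero polynomial of degree below $q$ cannot have $r+1\ge q$ roots. Hence $X$ has full column rank, and $U^{(l)}=X^\top X$ is invertible.

Let $e$ be the $(p+1)$th unit vector of $\mathbb R^q$. A sequence $c$ is admissible exactly when $X^\top c=p!\,n^pe$. The stated sequence is $d=p!\,n^pXV^{(l)}e$, so it is admissible. For any admissible $c$ we have $X^\top(c-d)=0$, so $c-d$ is orthogonal to $d$ and

$$\|c\|^2=\|d\|^2+\|c-d\|^2.$$

Thus $d$ is the unique minimizer. The first formula in (3) follows from $\|d\|^2=(p!\,n^p)^2e^\top V^{(l)}e$. The second follows by substituting $d_k$ into the definition of $C_{q,l}$. □

## Appendix B. Proof of Proposition 2

Let $s=\lfloor(r+1)/q\rfloor\ge1$, so that $qs\le r+1\le2qs$. Split $\{0,\ldots,qs-1\}$ into its $s$ residue classes modulo $s$, each of which has $q$ elements. For $k$ in the class $G$, define

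$$L_k(t)=\prod_{j\in G,\ j\ne k}\frac{t-x_{i+j}}{x_{i+k}-x_{i+j}},\qquad c_k=\frac{L_k^{(p)}(x)}{s},$$

and put $c_k=0$ for $qs\le k\le r$.

If $P$ has degree below $q$, Lagrange interpolation gives $P=\sum_{k\in G}P(x_{i+k})L_k$ for each class $G$. Differentiating $p$ times at $x$ and averaging over the $s$ classes shows that $c$ is admissible.

Every denominator in $L_k$ is at least $s/n\ge h/(2q)$ in absolute value, and $|x-x_{i+j}|\le h$. So, in absolute value, each of the $q-1$ linear factors of $L_k$ is at most $2q$ at $x$ and has slope at most $2q/h$. By the product rule, $L_k^{(p)}(x)$ is a sum of at most $q^p$ terms, each a product of $p$ slopes and $q-1-p$ values. Since $1/s\le 2q/(r+1)$,

$$|c_k|\le\frac{2q}{r+1}\cdot\frac{q^p(2q)^{q-1}}{h^p}=\frac{A}{(r+1)h^p}.$$

Minimality now gives

$$\sum_{k=0}^r d_k^2\le\sum_{k=0}^r c_k^2\le \frac{A^2}{(r+1)h^{2p}}.$$

The second bound in (4) follows from the Cauchy–Schwarz inequality. □

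## Appendix C. Proofs of Theorem 1 and Corollary 1

The variance equals $\sigma^2\sum_kd_k^2$, so its formula and its bound follow from (3) and (4).

For the bias, write $m$ as its Taylor polynomial of degree $q$ at $x$ plus $R_x$. By (2), the terms of degree below $q$ contribute exactly $m^{(p)}(x)$ to the expectation. Therefore

$$\sum_{k=0}^r d_km(x_{i+k})-m^{(p)}(x)=C_{q,l}\,m^{(q)}(x)+\Delta,\qquad \Delta=\sum_{k=0}^r d_kR_x(x_{i+k}). \tag{5}$$

The closed form of $C_{q,l}$ is in (3). Since $|x_{i+k}-x|\le h$, the second bound in (4) gives

$$|C_{q,l}|\le Ah^{q-p}/q!,\qquad|\Delta|\le Ah^{q-p}\rho(x,h).$$

For fixed $x$, Taylor's theorem with Peano's remainder states that $R_x(t)=o(|t-x|^q)$ as $t\to x$. Hence $\rho(x,h)\to0$ as $h\to0$. Lagrange's form of the remainder gives

$$R_x(t)=\{m^{(q)}(\xi)-m^{(q)}(x)\}(t-x)^q/q! \tag{6}$$

for some $\xi$ between $x$ and $t$. If $m^{(q)}$ is continuous on $[0,1]$, it is uniformly continuous, and (6) yields $\sup_x\rho(x,h)\to0$. Theorem 1 follows. □

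For Corollary 1, let $|m^{(q)}|\le M$. Then $\rho(x,h)\le2M/q!$ by (6), so the bias is at most $3AMh^{q-p}/q!$ in absolute value. For the stated $r$, both $h^{2(q-p)}$ and $n^{2p}/r^{2p+1}$ are of order $n^{-2(q-p)/(2q+1)}$. □

## Appendix D. Proof of Proposition 3

(a) Write $m=T+R_z$, where $T$ is the Taylor polynomial of degree $q$ at $z$. The bias is linear in $m$. Since $T^{(q)}\equiv m^{(q)}(z)$, identity (5) applied to $T$ shows that $T$ contributes exactly $C_{q,l}m^{(q)}(z)$.

The contribution of $R_z$ is $\sum_kd_kR_z(x_{i+k})-R_z^{(p)}(x)$. The whole window lies within $O(h)$ of $z$. Peano's remainder, applied to $m$ and to $m^{(p)}$, therefore gives

$$\max_k|R_z(x_{i+k})|=o(h^q),\qquad R_z^{(p)}(x)=o(h^{q-p}).$$

By (4), this contribution is $o(h^{q-p})$.

(b) Direct differentiation gives $m'(0)=m''(0)=0$ and

$$m''(t)=(12t^2-4\pi^2)\cos(2\pi/t)+12\pi t\sin(2\pi/t),\qquad t>0.$$

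Thus $m''$ is bounded, and $m''(x_1)=m''(1/n)\to-4\pi^2$. Since $x_1\le h$, part (a) with $z=0$ shows that the bias is $o(h)$.

By Proposition 1, $d_k$ is an affine function of $k$. It sums to zero, so it is a multiple of $k-r/2$, and hence $\sum_kd_k(k-r/2)^2=0$. Together with $\sum_kd_k=0$ and $\sum_kd_kk=n$, this gives $\sum_kd_kk^2=rn$, that is, $C_{2,0}=h/2$. Therefore

$$\Delta=o(h)-\frac h2\,m''(x_1)=2\pi^2h+o(h).\qquad\square$$
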